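\documentclass[12pt,a4paper,reqno]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{{\mathbb{P}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\aall}{\alpha_{\mathrm{all}}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[Critical window and simultaneous storage in the BEG model]{The critical window and the simultaneous storage capacity of the Blume-Emery-Griffiths associative memory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study exact retrieval in the Blume-Emery-Griffiths (BEG) network with a threshold. For the activity $\log N/N$, Heusel and L\"owe found the load at which a given pattern ceases to be a fixed point. We determine the asymptotic law of the number of retrieval errors for all activities from order $\log N/N$ up to constant ones, including inside the critical window. The profile of this window changes from Gaussian to Gumbel when the patterns have about $\log^2N$ active neurons. For vanishing activity we also obtain the sharp capacity for storing all patterns at once, and we show that below the respective capacity the patterns attract every input in a ball of radius proportional to their size.
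\end{abstract}

\maketitle

\section{Introduction}

The first mathematical question about an associative memory is how many patterns its $N$ neurons can store. For exact retrieval in the Hopfield model \cite{Hop82} the answer is known in much detail. A given pattern is a fixed point of the dynamics up to $N/(2\log N)$ stored patterns, all of them are fixed points up to $N/(4\log N)$, and near these values the number of errors is approximately Poisson, see \cite{MPRV87}, \cite{Bov99}. At loads of this order the patterns also attract all inputs in a ball around them \cite{KP88}.

Far more patterns can be stored if they are sparse. Models for this situation are due to Willshaw et al.\ \cite{WBL69}, Amari \cite{Ama89}, and Gripon and Berrou \cite{GB11}. With about $\log N$ active neurons per pattern, each of them stores of the order of $N^2/\log^2N$ patterns and corrects random erasures in one step \cite{GHLV16}. (According to \cite{HL17}, these bounds are shown to be sharp in Heusel's doctoral thesis, which we have not seen.) Versions with higher-order interactions were recently analyzed by L\"owe and Vermet \cite{LV26}.

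In the Blume-Emery-Griffiths (BEG) network, which came out of information-theoretic considerations \cite{DK00}, \cite{BV03}, the neurons take the three values $-1,0,+1$. Its main parameter is the activity $p$, the probability that a coordinate of a pattern is non-zero. Rigorous bounds for constant $p$ were given in \cite{LV05}. Heusel and L\"owe \cite{HL17} treated $p=\log N/N$. They added a threshold $\gamma\log N$ with $0<\gamma<2$ to the dynamics and found a constant $\alpha_c(\gamma)$ such that, among $\alpha N^2/\log^2N$ patterns, a given one is stable with high probability if $\alpha<\alpha_c(\gamma)$ and unstable if $\alpha>\alpha_c(\gamma)$. To our knowledge this is still the strongest result on the sparse BEG model. It concerns a single activity, it leaves the critical cases $\alpha=\alpha_c(\gamma)$ and $\gamma=2$ open, and it deals with one pattern at a time, presented without errors. Simultaneous stability and basins of attraction are explicitly left aside in \cite{LV26} as well.

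Our purpose is to remove these restrictions without changing the model. The main result, Theorem \ref{main}, says that the number of errors in a stored pattern asymptotically follows an explicit Gaussian mixture of Poisson laws. It holds for all activities from order $\log N/N$ up to constants, and the load and the threshold may depend on $N$. It contains the theorem of Heusel and L\"owe and gives the sharp capacity for each of these activities. For $p=\log N/N$ it shows that the probability of stability tends to $\Phi(-y)$ at the load $\alpha_c(\gamma)(1+y/\sqrt{\log N})$, where $\Phi$ is the standard normal distribution function. It also shows that the best threshold yields the capacity
$$
\Big(\alpha^*-(c^*+o(1))\sqrt{\tfrac{\log\log N}{\log N}}\Big)\frac{N^2}{\log^2N},\qquad \alpha^*\approx0.51,\quad c^*\approx0.98,
$$
of which the first term is due to \cite{HL17}. Once $Np\gg\log^2N$, the Gaussian profile gives way to a Gumbel profile.

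For $p\to0$ we then determine the sharp capacity for the stability of \emph{all} patterns (Theorem \ref{all}). At $p=\kappa\log N/N$, a suitable threshold makes it of order $N^2/\log^2N$ if and only if $\kappa>2$. Finally, neither capacity decreases if we ask the network to correct a small but positive proportion of arbitrarily placed errors (Theorem \ref{basin}).

Several ideas are borrowed. Conditioning on the neurons in the support of a pattern, and sorting the other patterns by their overlap with it, is the approach of \cite{HL17}. Poisson limits by the method of moments appear in \cite{MPRV87}, and the reduction of error correction to a uniform bound over pairs of small sets follows \cite{KP88}. Slowly decaying corrections to sparse capacities were computed non-rigorously, for binary synapses, in \cite{DAB14}. The main new ingredient is a conditional tail estimate for the local fields that includes the prefactor, has the same form for all activities, and fails with probability smaller than any prescribed power of $1/N$.

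Section 2 describes the model and recalls the result of \cite{HL17}. Section 3 contains the tail estimate. In Section 4 we prove the main theorem and draw its consequences. Section 5 treats the simultaneous stability of all patterns, and Section 6 the correction of errors.

\section{The Setup}

The network has neurons $1,\ldots,N$ and stores patterns $\xi^1,\ldots,\xi^M\in\{-1,0,+1\}^N$ whose coordinates are independent, with
$$
\P(\xi_i^\mu=0)=1-p,\qquad \P(\xi_i^\mu=1)=\P(\xi_i^\mu=-1)=p/2 .
$$
We abbreviate
$$
L:=\log N,\qquad n:=Np .
$$
For a configuration $\sigma\in\{-1,0,+1\}^N$ let $|\sigma|$ be the number of its active (non-zero) coordinates, and let $d$ denote the Hamming distance. With $\eta_i^\mu:=(\xi_i^\mu)^2-p$, the couplings and the local fields are
$$
J_{ij}:=\sum_{\mu=1}^M\xi_i^\mu\xi_j^\mu,\qquad K_{ij}:=\frac1{(1-p)^2}\sum_{\mu=1}^M\eta_i^\mu\eta_j^\mu,
$$
$$
S_i(\sigma):=\sum_{j\ne i}J_{ij}\sigma_j,\qquad \theta_i(\sigma):=\sum_{j\ne i}K_{ij}\sigma_j^2 .
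$$
The retrieval dynamics $T=(T_i)_{i\le N}$ is given by
\begin{equation}\label{dyn}
T_i(\sigma):=\operatorname{sgn}(S_i(\sigma))\,\Theta\big(|S_i(\sigma)|+\theta_i(\sigma)-\gamma n\big),\qquad \Theta:=\mathbf 1_{[0,\infty)} .
\end{equation}
We put $\operatorname{sgn}(0):=1$, so that, as in \cite{HL17}, a neuron is switched on exactly when the factor $\Theta$ equals one. A pattern is \emph{stable} if $T(\xi^\mu)=\xi^\mu$. This notion does not depend on the order in which the neurons are updated. For $n=L$ the dynamics \eqref{dyn} is that of \cite{HL17}, where the following was proved.

\begin{theorem}[{\cite[Theorem 4.1]{HL17}}]\label{HL}
Let $p=L/N$ and $M=\alpha N^2/L^2$ with fixed $\alpha>0$ and $0<\gamma<2$. Let $x_\gamma^*$ be the root of $x(1+2/\gamma-\log x)-1-2/\gamma$ in $(1,\infty)$. The probability that $\xi^\mu$ is stable tends to $1$ if $\alpha<\gamma/(x_\gamma^*-1)$ and to $0$ if $\alpha>\gamma/(x_\gamma^*-1)$.
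\end{theorem}

We will not use this theorem. It is convenient to work with the fields
$$
H_i^a(\sigma):=aS_i(\sigma)+\theta_i(\sigma),\qquad a=\pm1 .
$$
Since $|S_i|+\theta_i=\max_aH_i^a$, we have
\begin{equation}\label{crit}
\begin{aligned}
&T_i(\sigma)\ne0&&\text{if and only if }\ \textstyle\max_aH_i^a(\sigma)\ge\gamma n,\\
&T_i(\sigma)\ne a&&\text{if }\ H_i^a(\sigma)<\gamma n,\\
&T_i(\sigma)=a&&\text{if }\ H_i^a(\sigma)\ge\gamma n\ \text{ and }\ H_i^a(\sigma)>H_i^{-a}(\sigma).
\end{aligned}
\end{equation}
We define the \emph{load} $\alpha$ and three further parameters by
$$
M=\alpha\frac{N}{pL},\qquad \lambda:=Mp^2=\frac{\alpha n}L,\qquad v:=1+\frac1{(1-p)^2},\qquad \bar\gamma:=\gamma+\frac p{1-p}.
$$
For $p=L/N$ this is the $\alpha$ of Theorem \ref{HL}. Rounding $M$ changes $\alpha$ by $O(L/N)$ and will be ignored. The numbers $p,\alpha,\gamma$ may all depend on $N$. Our standing assumption is that, for some constant $c_0>0$ and all large $N$,
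\begin{equation}\label{A}
c_0L/N\le p\le1-c_0,\qquad c_0\le\alpha\le1/c_0,\qquad c_0\le\bar\gamma\le1/c_0 .
\end{equation}
For constant $p$ this includes the original BEG dynamics, $\gamma=0$. In Sections 5 and 6 we specialize to the sparse case
\begin{equation}\label{B}
p\to0,\quad \frac nL\to\kappa\in(0,\infty],\quad \frac{\log n}L\to b\in[0,1],\quad \alpha>0\text{ and }\gamma\in(0,2)\text{ fixed}.
\end{equation}

An event holds \emph{with high probability} if its probability tends to one, and \emph{with overwhelming probability} if its complement has probability $O(N^{-C})$ for every $C$. We write $\pi_u(j):=e^{-u}u^j/j!$ and $\pi_\infty(j):=0$. The letter $c$ denotes small positive constants. Finally, $\phi(x):=x\log x-x+1$ for $x>0$, $\phi(0):=1$, and $\phi(x):=\infty$ for $x<0$.

\section{The Noise in the Local Fields}

All our results rest on an estimate for the part of a local field that is produced by the other patterns. Let $\tau$ be a deterministic configuration with support $A$ and $k=|A|$. Let $i\notin A$, and let $\cM$ contain all but at most two of the indices $1,\ldots,M$. Put $f^\mu:=\sum_{j\in A}\tau_j\xi_j^\mu$, $g^\mu:=\sum_{j\in A}\eta_j^\mu$ and
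$$
U_i:=\sum_{\mu\in\cM}\xi_i^\mu f^\mu,\qquad V_i:=\frac1{(1-p)^2}\sum_{\mu\in\cM}\eta_i^\mu g^\mu,\qquad X_i^a=X_i^a(\tau):=aU_i+V_i .
$$
Note that $X_i^a(\tau+\tau')=X_i^a(\tau)+X_i^a(\tau')$ if the supports are disjoint. If $\tau$ is the pattern $\xi^\nu$ with its $i$-th coordinate erased and $\cM=\{\mu:\mu\ne\nu\}$, then
\begin{equation}\label{dec}
H_i^a(\xi^\nu)=X_i^a(\tau)+\begin{cases}2(|\xi^\nu|-1)&\text{if }\xi_i^\nu=a,\\ 0&\text{if }\xi_i^\nu=-a,\\ -|\xi^\nu|\,p/(1-p)&\text{if }\xi_i^\nu=0.\end{cases}
\end{equation}
Let $\cF_A$ be the $\sigma$-field generated by the $\xi_j^\mu$ with $j\in A$, $\mu\in\cM$, and let $\P_A:=\P(\,\cdot\mid\cF_A)$. Under $\P_A$ the pairs $(U_i,V_i)$, $i\notin A$, are i.i.d. Their tails will be described by
$$
s_k^2:=v\lambda k,\qquad F(u,h):=u\,\phi(1+h/u),\qquad R_k(y):=F(s_k^2/4,\,y/2).
$$
By \eqref{A} we have $s_k^2\asymp n^2/L\ge c_0n$ whenever $k\asymp n$. For $h>-u$,
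\begin{equation}\label{der}
\partial_hF=\log\Big(1+\frac hu\Big),\qquad \partial_uF=\log\Big(1+\frac hu\Big)-\frac hu,\qquad \partial_u^2F=\frac{h^2}{u^2(u+h)},
\end{equation}
and, as long as $h/u$ is bounded,
\begin{equation}\label{quad}
F(u,h)=\frac{h^2}{2u}\,e^{O(|h|/u)} .
\end{equation}

We need three classical facts. The first is Bennett's inequality \cite[Theorem 2.9]{BLM13}. If $Y$ is a sum of independent centered variables bounded by $1$, and its variance is at most $u$, then for $y>0$
\begin{equation}\label{ben}
\P(|Y|\ge y)\le2e^{-F(u,y)}\le2(1+y/u)^{-y/2}\le2e^{-c\min(y^2/u,\,y)} .
\end{equation}
The second is a consequence of Feller's version of Cram\'er's theorem \cite[Theorem 1]{Fel43}. If $Y$ is a sum of independent centered variables bounded by $\Delta$, and its variance is $s^2$, then
\begin{equation}\label{fel}
\P(Y\ge ts)=(1+o(1))\Phi(-t)\qquad\text{whenever }t\ge1\text{ and }t^3\Delta/s\to0 .
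\end{equation}
The third concerns a Poisson variable $Y$ with mean $u$. If $|h|/\sqrt u\to\infty$ and $1+h/u$ stays in a compact subset of $(0,\infty)$, then
\begin{equation}\label{poi}
\P\Big(\frac{Y-u}h\ge1\Big)=\frac{\sqrt u}{\sqrt{2\pi}\,|h|}\exp\big(-F(u,h)+O(|h|/u)+o(1)\big).
\end{equation}
This is the upper tail for $h>0$ and the lower tail for $h<0$. To verify it, note that by Stirling's formula the first weight of the tail is $(2\pi u)^{-1/2}$ times the exponential in \eqref{poi}. The ratios of consecutive weights are at most $\vartheta:=\min\{u/(u+h),(u+h)/u\}$, and the first $\sqrt u$ of them are at least $\vartheta-O(u^{-1/2})$. As $1-\vartheta=(|h|/u)e^{O(|h|/u)}\gg u^{-1/2}$, the tail equals its first weight times $(1+o(1))/(1-\vartheta)$.

\begin{proposition}\label{tail}
Assume \eqref{A}, and fix $C\ge2$ and a sequence $\omega_N\to\infty$. If $n/C\le k\le Cn$, there is an event $G\in\cF_A$ with $\P(G^c)=O(N^{-C})$ on which the following holds, uniformly in $\tau$, $i$, $\cM$ and in $y$ with $\omega_Ns_k\le|y|\le Cn$.
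\begin{enumerate}
\item[(a)] If $1+2y/s_k^2\ge1/C$, then
$$
\P_A\big(X_i^a/y\ge1\big)=\frac{s_k}{\sqrt{2\pi}\,|y|}\exp\big(-R_k(y)+O(|y|/s_k^2)+o(1)\big).
$$
\item[(b)] If $y>0$, then $\P_A(V_i\ge y)=O(e^{-(1+c_0^2)R_k(y)})$.
\item[(c)] If $n\le L^4$, then $\P_A(X_i^a\le-s_k^2/2-\omega_N)=O(N^{-C})$.
\item[(d)] If $n>L^4$ and $y>0$, then $\P_A(U_i\le-y)=O(e^{-y^2/(2\lambda k)})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $y^2/s_k^2=O(L)$, all expressions on the right hand sides are at least $N^{-C_1}$ for some constant $C_1\ge C$. We may therefore ignore events of probability $O(N^{-C_1-1})$, under $\P$ or under $\P_A$. We call such events rare. Observe that $M=O(N^2)$.

\emph{First case: $n\le L^4$.} Let $\ell$ stand for a fixed power of $L$, which may change from line to line. Thus $k,\lambda\le\ell$ and $p\le\ell/N$. Put $k^\mu:=\sum_{j\in A}|\xi_j^\mu|$, so that $g^\mu=k^\mu-kp$. Let $M_1$ and $M_2$ be the numbers of $\mu\in\cM$ with $k^\mu=1$ and with $k^\mu\ge2$. They are binomial, with $\E M_1=Mkp+O(\ell)$ and $\E M_2\le\ell$. Moreover, for a large integer $C_2$ the event $\{\max_\mu k^\mu\ge C_2\}$ is rare, because its probability is at most $M(kp)^{C_2}$. By \eqref{ben}, the complement of
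$$
G:=\big\{|M_1-Mkp|\le\ell\sqrt N,\ \ M_2\le\ell,\ \ \textstyle\max_\mu k^\mu\le C_2\big\}
$$
is rare. On $G$ we have $\sum_\mu g^\mu=O(\ell\sqrt N)$.

Now work on $G$ and under $\P_A$. Let $Y^a$ be the number of $\mu$ with $k^\mu=1$ and $\xi_i^\mu f^\mu=a$. Outside a rare event, $\sum_\mu|\xi_i^\mu|=Mp+O(\ell\sqrt N)$, $Y^++Y^-\le\ell$, and at most $C_2$ of the patterns with $k^\mu\ge2$ are active at $i$. The last property fails with probability at most $(M_2p)^{C_2}$. From
$$
(1-p)^2V_i=\sum_\mu|\xi_i^\mu|k^\mu-kp\sum_\mu|\xi_i^\mu|-p\sum_\mu g^\mu
$$
we then get $V_i=Y^++Y^--\lambda k+O(1)$, and clearly $U_i=Y^+-Y^-+O(1)$. With $u:=s_k^2/4=\lambda k/2+O(\ell/N)$ this means
\begin{equation}\label{rep}
X_i^a=2(Y^a-u)+O(1),\qquad V_i=Y^++Y^--2u+O(1).
\end{equation}
As $Y^a\ge0$, this proves (c).

The variable $Y^a$ is binomial with parameters $M_1$ and $p/2$, and $M_1p/2=u+O(\ell/\sqrt N)$. Hence $\P_A(Y^a=j)=(1+o(1))\pi_u(j)$, uniformly for $j$ up to any fixed power of $L$. Values above a large power of $L$ are rare for both laws. In the same way $Y^++Y^-$ may be replaced by a Poisson variable with mean $2u$. By \eqref{der}, a bounded shift of $y$ changes $R_k(y)$ by $O(|y|/s_k^2)$. So (a) and (b) follow from \eqref{rep} and \eqref{poi}, because $F(2u,y)=2R_k(y)$.

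\emph{Second case: $n>L^4$.} Put $\Delta:=C_2(\sqrt{npL}+L)$. By \eqref{ben}, each $|f^\mu|$ and $|g^\mu|$ exceeds $\Delta$ with probability $O(N^{-C_1-5})$ if $C_2$ is large. The variables $(f^\mu)^2\mathbf 1_{\{|f^\mu|\le\Delta\}}$ are bounded by $\Delta^2$, have mean $kp(1+O(1/N))$ and have variance at most $\Delta^2kp$. Since $Mkp/\Delta^2\ge cN/L^2$, another application of \eqref{ben} shows that their sum has a relative error $O(N^{-1/4})$ outside a rare event. The same argument applies to $g^\mu$. We obtain an event $G$ with rare complement on which $|f^\mu|,|g^\mu|\le\Delta$ for all $\mu$ and
$$
\sum_\mu(f^\mu)^2=Mkp\,(1+O(N^{-1/4})),\qquad \sum_\mu(g^\mu)^2=Mkp(1-p)(1+O(N^{-1/4})).
$$
On $G$ and under $\P_A$, the variables $U_i$, $V_i$ and $X_i^a$ are sums of independent centered terms of size $O(\Delta)$. As $\E\xi_i^\mu\eta_i^\mu=0$, their variances are $\lambda k$, $(v-1)\lambda k$ and $s_k^2$, up to factors $1+O(N^{-1/4})$. For $t=O(\sqrt L)$ these factors change $\Phi(-t)$ only by a factor $1+o(1)$, and
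$$
t^3\Delta/s_k=O(L^2\Delta/n)=O\big(L^{5/2}N^{-1/2}+L^3/n\big)\to0 .
$$
By \eqref{fel}, both tails of all three variables are therefore Gaussian up to a factor $1+o(1)$. Furthermore $R_k(y)=y^2/(2s_k^2)+O(L^2/n)$ by \eqref{quad}. Now (a), (b) and (d) follow from $\Phi(-t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$ and $v/(v-1)\ge1+c_0^2$.
\end{proof}

In Sections 5 and 6 the logarithmic scale will suffice. Under \eqref{B} define, for $\rho>0$ and $w\in\mathbb R$,
\begin{equation}\label{rate}
r(\rho,w):=\frac{\alpha\kappa^2\rho}2\,\phi\Big(1+\frac w{\alpha\kappa\rho}\Big)\ \text{ if }\kappa<\infty,\qquad r(\rho,w):=\frac{w^2}{4\alpha\rho}\ \text{ if }\kappa=\infty .
\end{equation}
Then $r(2\rho,2w)=2r(\rho,w)$. By \eqref{der}, $r$ is strictly decreasing in $\alpha$ wherever it is positive and finite.

\begin{proposition}\label{log}
Assume \eqref{B}, and let $k/n\to\rho\in[0,\infty)$ and $y/n\to w\in\mathbb R\setminus\{0\}$.
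\begin{enumerate}
\item[(a)] If $\rho>0$ and $w>-\alpha\kappa\rho$, then for every $C$ we have $\P_A(X_i^a/y\ge1)=N^{-r(\rho,w)+o(1)}$ outside an event of probability $O(N^{-C})$.
\item[(b)] If $\rho>0$, then $\limsup L^{-1}\log\P(X_i^a/y\ge1)\le-r(\rho,w)$.
\item[(c)] If $\rho=0$, then $X_i^a=o(n)$ with overwhelming probability.
\end{enumerate}
\end{proposition}

\begin{proof}
We apply Proposition \ref{tail} with $\omega_N=L^{1/4}$. Since $R_k(y)/L\to r(\rho,w)$, we obtain (a), and hence (b) for $w>-\alpha\kappa\rho$. The case $w=-\alpha\kappa\rho$ follows by monotonicity in $y$ and continuity of $\phi$ on $[0,\infty)$. If $w<-\alpha\kappa\rho$, then $\kappa<\infty$ and $s_k^2/2\sim\alpha\kappa\rho n$, so Proposition \ref{tail}(c) applies.

For (c), fix $\delta,\rho'>0$ and choose $\tau'$ with $\lfloor\rho'n\rfloor$ active neurons outside $A\cup\{i\}$. We have $X_i^a(\tau)=X_i^a(\tau+\tau')-X_i^a(\tau')$. By (b),
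$$
\limsup L^{-1}\log\P(|X_i^a(\tau)|\ge2\delta n)\le-\min\{r(\rho',\delta),r(\rho',-\delta)\},
$$
and the right hand side tends to $-\infty$ as $\rho'\to0$. Now let $\delta$ tend to zero slowly with $N$.
\end{proof}

\section{Stability of a Stored Pattern}

A pattern is lost when an inactive neuron is switched on or an active one is switched off. For a pattern with $n+z\sqrt n$ active neurons, these two kinds of error will be governed by the intensities
\begin{equation}\label{Lam}
\Lambda_0(z):=\frac{(1-p)N}{\sqrt{\pi I}}\,e^{-I+\beta z},\qquad \Lambda_1(z):=n\,\Phi\Big(-\frac{(2-\gamma)n+2z\sqrt n}{s_n}\Big),
\end{equation}
where
$$
s_n^2=\frac{v\alpha n^2}L,\qquad x:=1+\frac{2\bar\gamma n}{s_n^2},\qquad I:=\frac{s_n^2}4\,\phi(x),\qquad \beta:=\frac{s_n^2}{4\sqrt n}\,(x-1-\log x).
$$
Under \eqref{A} we have $x-1\asymp L/n$, $I\asymp L$ and $\beta\asymp L/\sqrt n$.

\begin{theorem}\label{main}
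Assume \eqref{A}, and let $Z$ be a centered normal variable with variance $1-p$. For every $\mu$ and every fixed integer $j\ge0$,
$$
\P\big(d(T(\xi^\mu),\xi^\mu)=j\big)=\E\,\pi_{\Lambda_0(Z)+\Lambda_1(Z)}(j)+o(1).
$$
In particular,
$$
\P\big(T(\xi^\mu)=\xi^\mu\big)=\E\exp\big(-\Lambda_0(Z)-\Lambda_1(Z)\big)+o(1).
$$
\end{theorem}

\begin{proof}
Take $\mu=1$. We first condition on $\xi^1$, with a support $A$ of size $k=n+z\sqrt n$, where $z=z_N$ is bounded. It is enough to prove the claims along a further subsequence of any given subsequence. So we may assume that $n/L$ has a limit in $(0,\infty]$, that $n\le L^4$ holds for all $N$ or for none, and that $\Lambda_0(z)\to l_0$ and $\Lambda_1(z)\to l_1$ in $[0,\infty]$. In steps (1) to (3) we show that
\begin{equation}\label{cond}
\P\big(d(T(\xi^1),\xi^1)=j\mid\xi^1\big)\to\pi_{l_0+l_1}(j)\qquad\text{if }n/L\to\infty\text{ or }l_0\in\{0,\infty\}.
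\end{equation}

All fields are evaluated at $\xi^1$. Let $W_0$ be the number of $i\notin A$ with $\max_aH_i^a\ge\gamma n$. Among the $i\in A$, and with $a=\xi_i^1$, let $W_1$ count those with $H_i^a<\gamma n$ and $W_2$ those with $H_i^{-a}\ge H_i^a\ge\gamma n$. By \eqref{crit},
$$
W_0+W_1\le d(T(\xi^1),\xi^1)\le W_0+W_1+W_2 .
$$
Changing the sign of one coordinate in all patterns affects neither these counts nor the law of $\xi^2,\ldots,\xi^M$. To study the counts we may thus take $\xi^1=\mathbf 1_A$.

(1) \emph{Inactive neurons.} By \eqref{dec}, a neuron $i\notin A$ is counted by $W_0$ if and only if $\max_aX_i^a\ge y$, where
$$
y:=\gamma n+\frac{kp}{1-p}=\bar\gamma n+O(p\sqrt n).
$$
By \eqref{der}, replacing $y$ by $\bar\gamma n$ changes $R_k(y)$ by $O(pL/\sqrt n)=o(1)$. Since $s_k^2=s_n^2(1+z/\sqrt n)$, a Taylor expansion of $F$ in its first argument gives
$$
R_k(y)=I-\beta z+O(L/n)+o(1).
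$$
Also $s_k/y=(2I)^{-1/2}e^{O(L/n)+o(1)}$ by \eqref{quad}. If both $X_i^+$ and $X_i^-$ are at least $y$, then $V_i\ge y$. By Proposition \ref{tail}(b) and $R_k(y)\asymp L$, this is much less likely than each of the two events. Proposition \ref{tail}(a) therefore yields, on $G$,
$$
(N-k)\,\P_A\big(\textstyle\max_aX_i^a\ge y\big)=\Lambda_0(z)\,e^{O(L/n)+o(1)} .
$$
Under the hypothesis in \eqref{cond} this tends to $l_0$. As $W_0$ is binomial under $\P_A$, we get $\P_A(W_0=j)\to\pi_{l_0}(j)$ for every $j$, uniformly on $G$. Since $W_1$ is $\cF_A$-measurable, $W_0$ and $W_1$ are asymptotically independent.

(2) \emph{Active neurons.} Let $W_1(t)$ be the number of $i\in A$ with $X_i^+(\mathbf 1_{A\setminus\{i\}})<2-ts_n$. For $t=(2k-\gamma n)/s_n$ we have $W_1=W_1(t)$ and $\Lambda_1(z)=n\Phi(-t)$. We claim that $\P(W_1(t)=j)\to\pi_l(j)$ whenever $n\Phi(-t)\to l\in[0,\infty]$. By monotonicity in $t$ it suffices to treat $0<l<\infty$, and then $t\sim\sqrt{2\log n}$.

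Fix $m\ge1$ and a set $D\subset A$ of size $m$. For $i\in D$,
$$
X_i^+(\mathbf 1_{A\setminus\{i\}})=X_i^+(\mathbf 1_{A\setminus D})+X_i^+(\mathbf 1_{D\setminus\{i\}}).
$$
The last term is a sum over $\mu$ of independent, centered, bounded variables, and its variance is $O(s_n^2/n)$. By \eqref{ben} its modulus exceeds $s_nn^{-1/4}$ with probability at most $2\exp(-cn^{1/4})=o(n^{-m})$. The first terms on the right, for $i\in D$, are i.i.d.\ given $\cF_{A\setminus D}$. For $y=-ts_n+O(s_nn^{-1/4})$ we have $|y|/s_n^2\to0$, and \eqref{quad} gives
$$
R_{k-m}(y)=t^2/2+O\big(tn^{-1/4}+t^3n^{-1/2}\big)=t^2/2+o(1).
$$
By Proposition \ref{tail}(a) with a large $C>m$, each first term is at most $y$ with conditional probability $(1+o(1))\Phi(-t)$, outside an event of probability $o(n^{-m})$. Hence all $i\in D$ are counted by $W_1(t)$ with probability $(1+o(1))(l/n)^m$. The $m$-th factorial moment of $W_1(t)$ thus tends to $l^m$, which proves the claim.

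(3) \emph{Wrong signs.} If $l_0+l_1=\infty$, then \eqref{cond} already follows. Otherwise it remains to show $\E W_2\to0$. Suppose first that $n\le L^4$. Then $\gamma\ge c_0/2$ for large $N$. By \eqref{dec} and Proposition \ref{tail}(a), $\P(H_i^-\ge\gamma n)\le N^{-c}$ for $i\in A$, which is enough.

Now let $n>L^4$ and $b_N:=\log n/L\le1$. The inequality $H_i^-\ge H_i^+$ means $U_i\le-(k-1)$, so Proposition \ref{tail}(d) gives
$$
\E W_2\le N^{b_N-1/(2\alpha)+o(1)}+o(1).
$$
Since $I\sim\bar\gamma^2L/(2v\alpha)$, the finiteness of $l_0$ and of $l_1$ implies, respectively,
$$
\bar\gamma\ge\sqrt{2v\alpha}-o(1)\qquad\text{and}\qquad2-\gamma\ge\sqrt{2v\alpha b_N}-o(1).
$$
The left hand sides add up to $1+1/(1-p)\le\sqrt{2v}$. Therefore
$$
\frac1{2\alpha}\ge\frac{(1+\sqrt{b_N})^2}2-o(1)\ge b_N+\frac12-o(1),
$$
and $\E W_2\to0$. This completes the proof of \eqref{cond}.

(4) \emph{Averaging over $\xi^1$.} By the central limit theorem, the distribution functions of $z=(|\xi^1|-n)/\sqrt n$ and of $Z$ differ uniformly by $o(1)$. If $n/L$ is bounded, then $\beta\to\infty$, and the set of $z$ with $|\log\Lambda_0(z)|\le\sqrt\beta$ is an interval of length $2/\sqrt\beta$. Its probability tends to zero, and outside of it the hypothesis in \eqref{cond} is satisfied. In all cases we obtain
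$$
\P\big(d(T(\xi^1),\xi^1)=j\big)=\E\,\pi_{\Lambda_0(z)+\Lambda_1(z)}(j)+o(1).
$$
Finally, $\pi_{\Lambda_0+\Lambda_1}(j)=\sum_{m\le j}\pi_{\Lambda_0}(m)\pi_{\Lambda_1}(j-m)$. The functions $\Lambda_0,\Lambda_1$ are monotone and $u\mapsto\pi_u(m)$ is unimodal. So the total variation of this expression as a function of $z$ is bounded uniformly in $N$, and we may replace $z$ by $Z$.
\end{proof}

The first consequence is the sharp capacity for every activity.

\begin{proposition}\label{cap}
Assume \eqref{A} with fixed $\alpha$ and fixed $\gamma<2$. Suppose that $p$ converges, that $n/L\to\kappa\in(0,\infty]$, and that $\log n/L\to b$. If $\kappa<\infty$, let $\alpha_c$ be the unique solution of
\begin{equation}\label{ac}
\frac{\alpha_c\kappa^2}2\,\phi\Big(1+\frac\gamma{\alpha_c\kappa}\Big)=1 .
\end{equation}
If $\kappa=\infty$, let
$$
\alpha_c:=\lim_{N\to\infty}\frac1{2v}\min\Big\{\bar\gamma^2,\frac{(2-\gamma)^2}b\Big\},
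$$
where the second entry is $\infty$ for $b=0$. The probability that $\xi^\mu$ is stable tends to $1$ if $\alpha<\alpha_c$ and to $0$ if $\alpha>\alpha_c$.
\end{proposition}

\begin{proof}
For bounded $z$ we have $\Lambda_0(z)=N^{1-I/L+o(1)}$ and $\Lambda_1(z)=N^{b-(2-\gamma)^2/(2v\alpha)+o(1)}$. If $\kappa=\infty$, then $I/L\sim\bar\gamma^2/(2v\alpha)$. If $\kappa<\infty$, then $b=0$ and $I/L\to r(1,\gamma)$, which decreases strictly from $\infty$ to $0$ as a function of $\alpha$. Now apply Theorem \ref{main}.
\end{proof}

\begin{rem}
For $\kappa=1$ and $x=1+\gamma/\alpha_c$, equation \eqref{ac} reads $\phi(x)=2(x-1)/\gamma$. This says $x=x_\gamma^*$, and we recover Theorem \ref{HL}. The choice $\kappa=1$ is not the best one. For $\kappa=(\frac98\log9-1)^{-1}\approx0.68$ and $\gamma\uparrow2$ we get $\alpha_c\kappa\to1/4$, which corresponds to $M\approx0.54\,N^2/L^2$ instead of $0.51\,N^2/L^2$. For $p=N^{b-1}$ with $0<b<1$, the best threshold is $\gamma=2/(1+\sqrt b)$ and gives $\alpha_c=(1+\sqrt b)^{-2}$. For constant $p$ and $\gamma=0$, the situation of \cite{LV05}, the critical number of patterns is
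$$
\frac{\min\{p^2,4(1-p)^2\}}{2p\,(1+(1-p)^2)}\cdot\frac NL .
$$
\end{rem}

Next we look inside the critical window. Two sources of randomness compete there: the size of the pattern and the maximum of the noise.

\begin{proposition}\label{window}
Fix $\gamma\in(0,2)$ and $y\in\mathbb R$, and let $c_0L\le n\le N^{o(1)}$. Denote by $\alpha_N$ the load for which $\Lambda_0(0)=1$.
\begin{enumerate}
\item[(a)] If $n/L^2\to0$ and $\alpha=\alpha_N(1+y/\sqrt n)$, then $\P(T(\xi^\mu)=\xi^\mu)\to\Phi(-y)$. For $p=L/N$ one may replace $\alpha_N$ by $\gamma/(x_\gamma^*-1)$. In particular, at the critical load of Theorem \ref{HL} the limit is $1/2$.
\item[(b)] If $L/\sqrt n\to\beta_0\in[0,\infty)$ and $\alpha=\alpha_N(1+y/L)$, then
$$
\P(T(\xi^\mu)=\xi^\mu)\to\int\exp(-e^{y+\beta_0z})\,d\Phi(z).
$$
For $n/L^2\to\infty$ this is the Gumbel profile $\exp(-e^y)$.
\end{enumerate}
\end{proposition}

\begin{proof}
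The ratio $I/L$ is strictly decreasing in $\alpha$. It tends to $\infty$ as $\alpha\to0$ and to $0$ as $\alpha\to\infty$, uniformly for large $N$. Hence $\alpha_N$ is well defined and bounded away from $0$ and $\infty$, and $I=L+O(\log L)$ at this load. For bounded $z$ we have $\Lambda_1(z)\to0$. Multiplying $\alpha_N$ by $1+\epsilon$, with $\epsilon\to0$, multiplies $s_n^2$ by the same factor. By \eqref{der} we then have
$$
\log\Lambda_0(z)=(1+o(1))\,\epsilon\beta\sqrt n+\beta z+o(1).
$$
In case (a), $\beta\to\infty$, so $\Lambda_0(z)$ tends to $0$ for $z<-y$ and to $\infty$ for $z>-y$. For $p=L/N$ we have $I=L\,r(1,\gamma)+o(1)$ and thus $\alpha_N=\alpha_c+O(\log L/L)$. This error is $o(1/\sqrt n)$. In case (b), $x\to1$, so $\beta\sqrt n\sim I\sim L$ and $\log\Lambda_0(z)\to y+\beta_0z$.
\end{proof}

Thresholds $\gamma>2$ were excluded in \cite{HL17}. Theorem \ref{main} shows that $\gamma=2$ fails as well, at every fixed load, since then $\Lambda_1(z)\ge cn$ for bounded $z$. The supremum $\alpha^*:=2/(x_2^*-1)\approx0.51$ of the critical loads in Theorem \ref{HL} can only be approached by letting $\gamma$ tend to $2$ slowly. We determine how close one can get.

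\begin{proposition}\label{second}
Let $p=L/N$, $\epsilon_N:=\sqrt{\log L/L}$ and $c^*:=4\sqrt{\alpha^*}/(x_2^*-2)\approx0.98$. Let $\alpha=\alpha^*-y\epsilon_N$ with fixed $y$. If $y>c^*$, there are thresholds $\gamma=\gamma_N$ for which $\xi^\mu$ is stable with high probability. If $y<c^*$, then $\xi^\mu$ is unstable with high probability for all thresholds satisfying \eqref{A}.
\end{proposition}

\begin{proof}
Write $\gamma=2-w_N\epsilon_N$. Passing to a subsequence, we may assume $w_N\to w\in[-\infty,\infty]$. For bounded $z$,
$$
\Lambda_1(z)=L\,\Phi\Big(-\frac{w_N\sqrt{\log L}+2z}{\sqrt{v\alpha}}\Big)
$$
tends to $0$ if $w>2\sqrt{\alpha^*}$ and to $\infty$ if $w<2\sqrt{\alpha^*}$. For finite $w$ we expand $I$ by means of \eqref{der}. Using $\log x_2^*=2(x_2^*-1)/x_2^*$ we get
\begin{align*}
I-L&=\frac{L\epsilon_N}2\big(y(x_2^*-1-\log x_2^*)-w\log x_2^*+o(1)\big)\\
&=L\epsilon_N\,\frac{x_2^*-1}{2x_2^*}\,\big(y(x_2^*-2)-2w+o(1)\big).
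\end{align*}
Since $L\epsilon_N\gg\beta\asymp\sqrt L$, the intensity $\Lambda_0(z)$ tends to $0$ if $2w<y(x_2^*-2)$ and to $\infty$ if $2w>y(x_2^*-2)$. The latter includes $w=\infty$, because $I$ increases with $\gamma$. If $y>c^*$, some $w$ makes both intensities vanish. If $y<c^*$, one of them diverges for every $w$.
\end{proof}

\section{Simultaneous Stability of All Stored Patterns}

Among polynomially many patterns some have an atypical size. Small ones fall below the threshold and large ones create too much noise. Under \eqref{B}, and with $r$ from \eqref{rate}, the balance of these effects is expressed by
\begin{equation}\label{Gam}
\Gamma:=\inf_{\rho\ge\gamma/2}\Big[\kappa\phi(\rho)+\min\big\{(r(\rho,\gamma)-1)_+,\ (r(\rho,\gamma-2\rho)-b)_+\big\}\Big].
\end{equation}
Here $\infty\cdot0=0$, so that only $\rho=1$ contributes when $\kappa=\infty$. Note that $\Gamma<\infty$ and $M=N^{2-b+o(1)}$.

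\begin{theorem}\label{all}
Assume \eqref{B}. Then $\P(T(\xi^\mu)\ne\xi^\mu)=N^{-\Gamma+o(1)}$ for every $\mu$, and
$$
\lim_{N\to\infty}\P\big(T(\xi^\mu)=\xi^\mu\text{ for all }\mu\le M\big)=\begin{cases}1&\text{if }\Gamma>2-b,\\0&\text{if }\Gamma<2-b.\end{cases}
$$
\end{theorem}

\begin{proof}
We begin with the upper bound, in a stronger form that is needed in Section 6. Call $\xi^\mu$ \emph{$\epsilon$-stable} if, for all $i$ and $a=\pm1$,
$$
H_i^a(\xi^\mu)>(\gamma+\epsilon)n\ \text{ if }a=\xi_i^\mu,\qquad H_i^a(\xi^\mu)<(\gamma-\epsilon)n\ \text{ if }a\ne\xi_i^\mu .
$$
By \eqref{crit} this implies stability. We claim that for every $\Gamma'<\Gamma$ there is an $\epsilon>0$ with
\begin{equation}\label{robust}
\P(\xi^\mu\text{ is not $\epsilon$-stable})\le N^{-\Gamma'}\qquad\text{for all large }N .
\end{equation}
By a diagonal argument it suffices to bound this probability by $N^{-\Gamma+o(1)}$ for an arbitrary sequence $\epsilon=\epsilon_N\to0$.

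Chernoff's inequality bounds the tail of $|\xi^\mu|$ beyond $k$, on either side of $n$, by $e^{-n\phi(k/n)}$. If $\kappa<\infty$, we may therefore discard the sizes $k>Cn$ for a large $C$, and only $O(L)$ sizes remain. If $\kappa=\infty$, then $|\xi^\mu|=(1+o(1))n$ with overwhelming probability. In both cases it is enough to consider sizes with $k/n\to\rho$ and $\kappa\phi(\rho)<\infty$, and to bound the conditional probability given $|\xi^\mu|=k$ by $N^{\kappa\phi(\rho)-\Gamma+o(1)}$.

For $\rho\le\gamma/2$ this is trivial, because $\kappa\phi(\rho)\ge\kappa\phi(\gamma/2)\ge\Gamma$. Let $\rho>\gamma/2$. By \eqref{dec}, a failure requires one of at most $2N$ events of the form $X_i^a\ge(\gamma+o(1))n$, or one of $k=N^{b+o(1)}$ events of the form $X_i^a\le(\gamma-2\rho+o(1))n$. Proposition \ref{log}(b) and a union bound, truncated at $1$, give the required estimate. This proves \eqref{robust}. Summing over $\mu$ settles the case $\Gamma>2-b$.

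We turn to the lower bounds. Fix $\Gamma'>\Gamma$.

(1) \emph{Choice of the error.} There are $\rho\ge\gamma/2$, $w$, $\zeta$ and $\chi$ with
\begin{equation}\label{choice}
\kappa\phi(\rho)+(r(\rho,w)-\chi)_+<\Gamma',
\end{equation}
where either
$$
\zeta=0,\quad\chi=1,\quad w>\gamma\qquad\text{or}\qquad\zeta=1,\quad\chi=b,\quad-\alpha\kappa\rho<w<\gamma-2\rho .
$$
This follows from \eqref{Gam} by continuity. In the boundary case $\gamma-2\rho=-\alpha\kappa\rho$ one first decreases $\rho$ slightly.

(2) \emph{Test neurons.} Fix a set $B$ of $\lfloor N/L\rfloor$ neurons. Let $\tau^\nu$ be the pattern $\xi^\nu$ with its coordinates in $B$ erased, and let $\cG$ be the $\sigma$-field generated by $\tau^1,\ldots,\tau^M$. Call $\nu$ eligible if $\big||\tau^\nu|/n-\rho\big|\le L^{-1/3}$. This has probability
$$
q_0=N^{-\kappa\phi(\rho)+o(1)},
$$
by Stirling's formula if $\kappa<\infty$ and by Chebyshev's inequality if $\kappa=\infty$. For $i\in B$ put
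$$
\cA_{\nu i}:=\big\{\nu\text{ is eligible},\ \ \xi_i^\nu=\zeta,\ \ X_i^+(\tau^\nu)/(wn)\ge1\big\},
$$
where the noise is formed with $\cM=\{\mu:\mu\ne\nu\}$. Given $\cG$, the families $(\cA_{\nu i})_{\nu\le M}$, $i\in B$, are i.i.d., since each of them depends only on $(\xi_i^\mu)_{\mu\le M}$.

By \eqref{ben} and $n\ge c_0L$, a binomial variable with mean $o(n)$ is $o(n)$ with overwhelming probability. This applies to $|\xi^\nu-\tau^\nu|$. By \eqref{dec} and Proposition \ref{log}(c), with overwhelming probability every event $\cA_{\nu i}$ that occurs therefore entails
$$
H_i^+(\xi^\nu)=X_i^+(\tau^\nu)+(2\zeta\rho+o(1))n .
$$
This is larger than $\gamma n$ if $\zeta=0$ and smaller than $\gamma n$ if $\zeta=1$. In both cases $\xi^\nu$ is unstable.

(3) \emph{First moment.} Put $q:=p^\zeta N^{-r(\rho,w)}$, so that $|B|q=N^{\chi-r(\rho,w)+o(1)}$. By Proposition \ref{log}(a) and a union bound, for every $C$ there is an event in $\cG$ of probability $1-O(N^{-C})$ on which
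\begin{equation}\label{first}
\P(\cA_{\nu i}\mid\cG)=qN^{o(1)}\qquad\text{for all eligible }\nu .
\end{equation}
Conditional independence and \eqref{choice} give, for large $N$,
$$
\P\Big(\bigcup_{i\in B}\cA_{1i}\Big)\ge q_0\min\{1,|B|q\}\,N^{o(1)}\ge N^{-\Gamma'} .
$$
Together with (2) and \eqref{robust}, this proves the first assertion of the theorem.

(4) \emph{Second moment.} We show that for $\nu\ne\nu'$
\begin{equation}\label{pair}
\P(\cA_{\nu i}\cap\cA_{\nu'i})\le q_0^2q^2N^{o(1)} .
\end{equation}
With probability $q_0^2p^{2\zeta}$, both indices are eligible and $\xi_i^\nu=\xi_i^{\nu'}=\zeta$. Condition on two such patterns. The number of neurons active in both is binomial with mean $np=o(n)$, so we may assume that it is $o(n)$. Then the term $\mu=\nu'$ in $X_i^+(\tau^\nu)$ is $o(n)$, and vice versa, and we can use $\cM=\{\mu:\mu\ne\nu,\nu'\}$ for both. Let $\tau$ vanish where both $\tau^\nu$ and $\tau^{\nu'}$ are active, and let it equal $\tau^\nu+\tau^{\nu'}$ elsewhere. Then $|\tau|\sim2\rho n$. By additivity and Proposition \ref{log}(c),
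$$
X_i^+(\tau^\nu)+X_i^+(\tau^{\nu'})=X_i^+(\tau)+o(n)
$$
with overwhelming probability. The two events thus force $X_i^+(\tau)/(2wn)\ge1-o(1)$. By Proposition \ref{log}(b) this has probability at most $N^{-r(2\rho,2w)+o(1)}=N^{-2r(\rho,w)+o(1)}$, and \eqref{pair} follows.

(5) \emph{Conclusion.} Let $\Gamma<\Gamma'<2-b$. By \eqref{choice}, both $Mq_0$ and $Mq_0|B|q$ are at least $N^c$. In particular the number of eligible indices, which is binomial, is $(1+o(1))Mq_0$ with high probability. From \eqref{first}, and from \eqref{pair} with Markov's inequality, we get with high probability
$$
\Sigma_1:=\sum_\nu\P(\cA_{\nu i}\mid\cG)=Mq_0qN^{o(1)},\qquad \Sigma_2:=\sum_{\nu\ne\nu'}\P(\cA_{\nu i}\cap\cA_{\nu'i}\mid\cG)\le(Mq_0q)^2N^{o(1)} .
$$
These sums do not depend on $i\in B$. By the Cauchy-Schwarz inequality,
$$
|B|\;\P\Big(\bigcup_\nu\cA_{\nu i}\Bigm|\cG\Big)\ge|B|\,\frac{\Sigma_1^2}{\Sigma_1+\Sigma_2}\ge|B|\min\{1,Mq_0q\}\,N^{o(1)}\to\infty .
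$$
By conditional independence over $i\in B$, some $\cA_{\nu i}$ occurs with high probability. By (2), some pattern is then unstable.
\end{proof}

We translate the criterion into a critical load.

\begin{proposition}\label{allcap}
Assume \eqref{B}. Then $\Gamma>0$ if and only if $\alpha<\alpha_c$. There is a number $\aall\ge0$ such that with high probability all patterns are stable if $\alpha<\aall$, and some pattern is unstable if $\alpha>\aall$. For $\kappa=\infty$,
$$
\aall=\min\Big\{\frac{\gamma^2}{4(3-b)},\ \frac{(2-\gamma)^2}8\Big\}.
$$
For $\kappa<\infty$ we have $\aall=\inf\{\alpha>0:\Gamma<2\}$, and this is positive if and only if $\kappa\phi(\gamma/2)>2$.
\end{proposition}

\begin{proof}
For $\kappa=\infty$ insert $\rho=1$ into \eqref{Gam}. Let $\kappa<\infty$, so that $b=0$. The bracket in \eqref{Gam} is lower semicontinuous and tends to infinity with $\rho$, so the infimum is attained. Hence $\Gamma=0$ exactly if $r(1,\gamma)\le1$, that is, if $\alpha\ge\alpha_c$. The point $\gamma/2$ is not a minimizer, because $\phi'(\gamma/2)<0$, while $r(\rho,\gamma-2\rho)=O((\rho-\gamma/2)^2)$ near this point. In particular $\Gamma<\kappa\phi(\gamma/2)$.

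We check that $\Gamma$ decreases strictly in $\alpha$ as long as it is positive. Let $\rho$ be a minimizer. If the minimum inside the bracket is positive, it decreases strictly with $\alpha$. If it is zero, then $r(\rho,\gamma)\le1$ and $\rho\ne1$. At a larger load we have $r(\rho,\gamma)<1$, and moving $\rho$ towards $1$ lowers the bracket. By Theorem \ref{all}, $\aall$ is thus a sharp threshold.

Finally, as $\alpha\to0$, both $r(\rho,\gamma)$ and $r(\rho,\gamma-2\rho)$ tend to infinity, uniformly on compact subsets of $(\gamma/2,\infty)$. Hence $\Gamma\to\kappa\phi(\gamma/2)$, which gives the last claim.
\end{proof}

\begin{rem}
Since $\phi$ decreases from $1$ to $0$ on $[0,1]$, some $\gamma\in(0,2)$ has $\aall>0$ if and only if $\kappa>2$. In the situation of Theorem \ref{HL} there are thus unstable patterns at every fixed load.
\end{rem}

\section{Error Correction in the Sparse BEG Model}

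A fixed point is useful only if it can be reached from a corrupted input. We now show that the iterates of $T$ achieve this at all loads below the critical ones, even if the errors are chosen with knowledge of all patterns. An error may erase a neuron, activate it or change its sign.

\begin{theorem}\label{basin}
Assume \eqref{B}. In each of the following cases there is a $\delta>0$ for which the statement holds with high probability.
\begin{enumerate}
\item[(a)] If $\alpha<\alpha_c$ and $\mu$ is fixed, then every $\sigma$ with $d(\sigma,\xi^\mu)\le\delta n$ satisfies
$$
d(T(\sigma),\xi^\mu)\le\tfrac12\,d(\sigma,\xi^\mu).
$$
In particular, $\xi^\mu$ is reached after $O(\log n)$ steps.
\item[(b)] If $\alpha<\aall$, the same is true for all $\mu\le M$ simultaneously.
\item[(c)] If $b=0$, $\alpha>\alpha_c$ and $\mu$ is fixed, then every $\sigma$ with $d(\sigma,\xi^\mu)\le\delta n$ satisfies $|T(\sigma)|\ge N^\delta$. In particular, no such $\sigma$ is a fixed point.
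\end{enumerate}
\end{theorem}

\begin{proof}
We will show that for every $\epsilon>0$ there is a $\delta\in(0,1)$ such that, with high probability, all configurations $\sigma,\sigma'$ with $d(\sigma,\sigma')\le\delta n$ satisfy
\begin{equation}\label{exp}
\#\big\{i:\ \textstyle\max_a|H_i^a(\sigma)-H_i^a(\sigma')|\ge\epsilon n\big\}\le\tfrac12\,d(\sigma,\sigma').
\end{equation}
Let us first see that this suffices. If $\sigma'=\xi^\mu$ is $\epsilon$-stable, then by \eqref{crit} every $i$ with $T_i(\sigma)\ne\xi_i^\mu$ is counted in \eqref{exp}. So (a) and (b) follow from \eqref{robust}, since $\Gamma>0$ and $\Gamma>2-b$, respectively. In case (c) we have $r(1,\gamma+2\epsilon)<1$ for small $\epsilon$. By \eqref{dec}, Proposition \ref{log}(a) and conditional independence, with high probability at least $N^c$ neurons satisfy $H_i^+(\xi^\mu)\ge(\gamma+\epsilon)n$. By \eqref{exp}, all but $n=N^{o(1)}$ of them are active in $T(\sigma)$.

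(1) \emph{Reduction.} Put $\epsilon':=\epsilon/64$. We claim that \eqref{exp} holds as soon as
\begin{equation}\label{bil}
\Big|\sum_{i\ne j}J_{ij}\tau_i\tau_j'\Big|\le\epsilon'nm\qquad\text{and}\qquad\Big|\sum_{i\ne j}K_{ij}\tau_i^2(\tau_j')^2\Big|\le\epsilon'nm
\end{equation}
for all $1\le m\le\delta n$ and all configurations $\tau,\tau'$ with disjoint supports and $|\tau|,|\tau'|\le m$. Indeed, if $D$ is a uniformly chosen set of neurons, a sum over $i\ne j$ is four times the expectation of the same sum over $i\in D$, $j\notin D$. Hence \eqref{bil} extends to overlapping supports, with $4\epsilon'$ in place of $\epsilon'$.

Now suppose that \eqref{exp} fails, and let $m=d(\sigma,\sigma')$. Then there are $\lfloor m/4\rfloor+1\le m$ neurons $i$, with signs $a_i$, for which the differences $H_i^{a_i}(\sigma)-H_i^{a_i}(\sigma')$ have a common sign and modulus at least $\epsilon n$. The modulus of their sum exceeds $\epsilon nm/4$. On the other hand, this sum consists of four expressions as in \eqref{bil}. In them $\tau$ has the entries $a_i$, and $\tau'$ is the restriction of $\sigma$ or of $\sigma'$ to the set where the two differ. So the modulus is at most $16\epsilon'nm=\epsilon nm/4$, a contradiction.

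(2) \emph{An exponential moment.} Fix $m$ and $\tau,\tau'$ with disjoint supports. Up to a factor between $1$ and $2$, each sum in \eqref{bil} is a sum of $M$ independent copies of a product $YY'$. Here $Y$ and $Y'$ are independent, and each of them is a sum of at most $m$ independent centered variables bounded by $1$, with total variance at most $u:=mp$. Put
$$
C_1:=16/\epsilon',\qquad t:=\frac{C_1}n\log\frac Nm .
$$
Then $t$ is bounded and $\lambda t\le\alpha C_1$. If $\delta$ is small and $N$ is large,
$$
tm=C_1\frac mn\Big(\log\frac1p+\log\frac nm\Big)\le\frac14\log\frac1p .
$$
By concavity, $\log(1+y/u)\ge(y/m)\log(1/p)\ge4ty$ for $0\le y\le m$. Together with \eqref{ben} and $|Y|\le m$ this gives
$$
e^{ty^2}\,\P(|Y|\ge y)\le2(1+y/u)^{-y/4}\qquad\text{for all }y>0 .
$$
For $y\ge8$ the right hand side is at most $2(1+y^2/(8u))^{-2}$, by Bernoulli's inequality. The derivative of $y^2e^{ty^2/2}$ is at most $2ye^{ty^2}$. Therefore
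$$
\E\big[Y^2e^{tY^2/2}\big]\le e^{32t}u+\int_8^\infty\frac{4y\,dy}{(1+y^2/(8u))^2}\le(e^{32t}+16)u\le C_2u,
$$
where $C_2$ does not depend on $\delta$. The same bound holds for $Y'$. Using $e^y\le1+y+y^2e^{|y|}$ and $|YY'|\le(Y^2+Y'^2)/2$, we arrive at
$$
\E e^{\pm tYY'}\le1+C_2^2t^2m^2p^2 .
$$

(3) \emph{The union bound.} For small $\delta$,
$$
MC_2^2t^2m^2p^2=C_2^2\lambda t^2m^2\le C_2^2\alpha C_1\delta\,tnm\le\epsilon'tnm/4 .
$$
By the exponential Chebyshev inequality, applied at the level $\epsilon'nm/2$, each inequality in \eqref{bil} fails with probability at most $2e^{-\epsilon'tnm/4}=2(m/N)^{4m}$. Since $N/m\ge1/p\to\infty$, there are at most $(2eN/m)^{2m}\le(N/m)^{3m}$ pairs $(\tau,\tau')$. Altogether \eqref{bil} fails with probability at most
$$
4\sum_{1\le m\le\delta n}(m/N)^m\le4\sum_{m\ge1}p^m\to0 .\qedhere
$$
\end{proof}

\begin{rem}
The radius in Theorem \ref{basin} has the right order, because the zero configuration is a fixed point at distance $|\xi^\mu|\approx n$ from $\xi^\mu$. We have not determined the best constant $\delta$. For $p=L/N$, parts (a) and (c) strengthen both halves of Theorem \ref{HL} under its original hypotheses: below the critical load the pattern attracts a whole ball, and above it some such ball contains no fixed point at all.
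\end{rem}

\end{document}
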